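# The Cold-Start Time of Online Collaborative Filtering with Arbitrary Latent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent source model of Bresler, Chen and Shah, $n$ users of $k$ unknown types are each recommended one of $m$ items per time step, and no user may receive the same item twice. Existing guarantees for this model restrict the preference vectors of the types. We allow arbitrary preference vectors and compete with the Bayes-optimal recommender, which knows them in advance and which no algorithm can outperform. Our main result is that over $T$ steps, the reward lost per user is at most $T/\log n+\sqrt T$, up to factors polylogarithmic in $km$. For large enough $k$ and $m$, both terms are necessary. In particular, a quasi-polynomial number of users makes the loss a small fraction of $T$ on every instance, and we show that no polynomial number does. The algorithm explores item sets that are chosen from a coarse estimate of the model and refined over time. It stops exploring early because of an extrapolation inequality: the law of a few ratings, if known very precisely, determines the outcome of every much longer adaptive policy.

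## 1 Introduction

A new recommendation system faces two kinds of ignorance. It does not know which tastes exist in its population, and it does not know which of them a given user has. Collaboration can remove only the first. The basic question about collaborative filtering is therefore how quickly a system becomes as good as one that knew its population from the start.

Bresler, Chen and Shah [1] introduced a model in which to study online recommendation. They proved a short cold start when no item is ambiguous and the user types are incoherent. They described these conditions as seemingly necessary, and suggested that their two forms of exploration might help in the active learning of general mixtures. Without such conditions the problem changes. Types may overlap, the parameters may not be identifiable, and the best policy may spend many steps on items whose only value is information. Moreover, all users advance together, so at time $t$ the system must plan for $T$ steps although nobody has rated more than $t$ items.

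We determine the cold-start time without any condition on the preference vectors. Our first contribution is an algorithm whose reward per user is within $\widetilde O(T/\log n+\sqrt T)$ of the Bayes optimum on every instance. The closest earlier guarantees for this benchmark concern episodic problems, and need a number of users exponential in $\min(k,T)$ [6, 7]. Our second contribution is a pair of lower bounds. The rate is optimal up to polylogarithmic factors, and with polynomially many users almost all of the reward can be lost.

**Outline.** Section 2 describes the model and the benchmark. Section 3 gives the algorithm and the three theorems. Section 4 derives the upper bound from four lemmas, which are proved in the appendix. Section 5 proves the lower bounds, and Section 6 discusses earlier work.

## 2 A Model and Benchmark for Online Recommendations

A *model* $P$ is a probability distribution over finitely many *types*, each of which is a vector $p\in[0,1]^m$. Every user independently draws a type $p$ from $P$. The user's rating of item $i$ is $+1$ with probability $p_i$ and $-1$ otherwise, independently across items. We regard all ratings as drawn at time zero and revealed on consumption. Let $\mathcal M_k$ be the class of models in which every type has probability at least $1/k$. It contains the model of [1], which has $k$ equally likely types.

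At each of $T\le m$ time steps, an algorithm recommends an unconsumed item to each of $n\ge2$ users and observes the ratings. As in [1], $r^{(T)}$ denotes the expected sum of all observed ratings. We work with this reward itself, rather than with the number of likable items.

A *policy* recommends $T$ distinct items to a single user, each chosen according to that user's earlier ratings. Let $\mathrm{OPT}_T(P)$ be the largest expected reward of a policy under $P$. Users are independent given $P$, so from the viewpoint of one user any algorithm is a randomized policy. Hence
$$r^{(T)}/n\le \mathrm{OPT}_T(P),$$
even for an algorithm designed for $P$.

For $S\subseteq[m]$, write $p(y_S)$ and $Q(y_S)$ for the probability of the ratings $y_S$ under a type $p$ and a model $Q$. We compare models by
$$D_s(Q,Q')=\max_{|S|\le s}\ \sum_{y_S}|Q(y_S)-Q'(y_S)|,\qquad D^{\rm ad}_T(Q,Q')=\max_{\pi}\ \sum_{h}|Q(h)-Q'(h)|,$$
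where $h$ ranges over the transcripts of a deterministic policy $\pi$.

Throughout, $\Lambda=\log(100km)$. The letters $c,C$ and the notation $O(\cdot)$ stand for absolute constants. The constants $C_0,C_1,C_2,C_3$ are chosen sufficiently large, in that order.

## 3 A Collaborative Filtering Algorithm and Its Cold-Start Time

The algorithm maintains a set of plausible models. It works in phases, and each phase doubles the number of ratings whose joint law is known. A phase asks cohorts of users to rate common sets of items. Most items in such a set are ones on which the current estimates of the types disagree. This is a data-driven form of the joint exploration of [1]. A few further items range over all possibilities and play the role of random exploration.

**Algorithm.** Represent a type $p$ by its angle vector $\theta$, where $\theta_i=\arcsin\sqrt{p_i}$. Put $\|v\|_S^2=\sum_{i\in S}v_i^2$ and $\|v\|_{[s]}=\max_{|S|\le s}\|v\|_S$. Then
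$$\sum_{y_S}\sqrt{p(y_S)p'(y_S)}=\prod_{i\in S}\cos(\theta_i-\theta_i')\le \exp\big(-\|\theta-\theta'\|_S^2/2\big).\tag{1}$$
The set $\mathcal C(Q)$ of *centers* of $Q\in\mathcal M_k$ consists of the coordinatewise medians of $2\lceil4\Lambda\rceil+1$ angle vectors of $Q$, with repetition allowed. It has at most $\exp(O(\Lambda^2))$ elements.

Given centers $\mathcal C$ and integers $s,\rho$, we define a family $\mathcal F(\mathcal C,s,\rho)$ of exploration sets. If $s<\rho$, it contains all sets of at most $s$ items. Otherwise put
$$\beta=1/\Lambda,\qquad d=\lceil C_0\Lambda\rceil,\qquad B=\lceil C_0\Lambda^2\rceil,\qquad b=\lceil s/\rho\rceil .$$
For a list $e$ of $B$ pairs of centers, let $A(e)$ be the set of items on which at least $2\beta B$ of the pairs differ by more than $b^{-1/2}$. A *move* is a pair $(U,e)$ with $U\subseteq[m]$ and $|U|\le d$. It enlarges a set $Z$ by adding $U$ and the first $Bb$ items of $A(e)\setminus Z$, or all of them if there are fewer. The family $\mathcal F$ consists of the sets reached from $\emptyset$ in $\lceil C_1\rho\Lambda^3\rceil$ moves.

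The algorithm uses the following parameters. Let $s$ be the least power of two exceeding $C_3(\Lambda^{11}T/\log n+\Lambda^2\sqrt T)$, and put
$$\rho=\lceil C_2\Lambda^4T/s\rceil,\qquad E=\exp(C_1^2\rho\Lambda^7),\qquad \eta=e^{-\rho}/(8E).$$
Let $\mathcal N\subseteq\mathcal M_k$ be a maximal $\eta$-separated set in the total variation distance between laws of the full rating vector. Rounding parameters shows that $\log|\mathcal N|=O(km\log(km/\eta))$. The cohort size is $n_0=\lceil\eta^{-2}\log(8m\Lambda E|\mathcal N|^2)\rceil$.

> **Algorithm 1: Collaborative-Extrapolate**
>
> Set $\mathcal V=\mathcal N$. For $s'=2,4,\dots,s$:
>
> 1. Choose any $Q\in\mathcal V$ and let $\mathcal F=\mathcal F(\mathcal C(Q),s',\rho)$.
> 2. **(Exploration)** In parallel for all $A\in\mathcal F$, form a cohort of $n_0$ users who have not yet been in one. Recommend to them the items of $A$ that they have not consumed.
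> 3. For each $A\in\mathcal F$, consider the events $\{y_A:Q_1(y_A)>Q_2(y_A)\}$ with $Q_1,Q_2\in\mathcal N$. Delete from $\mathcal V$ every model that mispredicts the cohort's frequency of such an event by more than $2\eta$.
>
> **(Exploitation)** Choose any $\widehat Q\in\mathcal V$ and run an optimal $T$-step policy for $\widehat Q$ on every user until time $T$. When it requests a consumed item, give it the recorded rating without spending a time step.
>
> A user with no other assignment receives the lowest-numbered unconsumed item. This also applies to everyone if $\mathcal V$ becomes empty or the users run out.

**Theoretical performance guarantee.** The main result places no restriction on the preference vectors.

**Theorem 1.** *For every $P\in\mathcal M_k$ and $T\le m$, Algorithm 1 satisfies*
$$\frac{r^{(T)}}{n}\ \ge\ \mathrm{OPT}_T(P)-T_{\rm learn},\qquad T_{\rm learn}=O\Big(\frac{\Lambda^{16}\,T}{\log n}+\Lambda^7\sqrt T\Big).$$
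*If $T_{\rm learn}\le T$, then exploration ends by time $T_{\rm learn}$, and $D_T^{\rm ad}(\widehat Q,P)\le 2/m$ with probability at least $1-1/m$.*

The last statement is a guarantee for actively learning a mixture. For $C\Lambda^7\sqrt T\le t\le T$, a population of $\exp(O(\Lambda^{16}T/t))$ users who each rate only $t$ items suffices to predict every $T$-step policy. The next theorem shows that neither term in $T_{\rm learn}$ can be removed.

**Theorem 2.** *Let $T$ be large, $2\le H\le T^{1/4}$ an integer, $k\ge T^{\lceil3\log_HT\rceil}$ and $m\ge T^6$. For every $n\ge 2$ and every algorithm, some $P\in\mathcal M_k$ with equally likely types has*
$$\mathrm{OPT}_T(P)-\frac{r^{(T)}}n\ \ge\ c\Big(\frac{T}{H^2\log^3T\,\log n}+\frac{\sqrt T}{H\log T}\Big).$$

For $H=2$ and the smallest permitted $k$ and $m$, we have $\Lambda=O(\log^2T)$. The two theorems then match up to a power of $\log T$, for all $n$. For $H\approx T^\varepsilon$, they match up to a further factor $T^{2\varepsilon}$, with $k$ and $m$ polynomial in $T$.

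Theorem 1 is informative only for quasi-polynomially large $n$. This too is unavoidable.

**Theorem 3.** *Let $T$ be large, $m\ge T^6$, and $k$ a power of two with $T^6\le k\le2^{\sqrt T}$. If $n\le m^{(\log_2k)/30}$, then for every algorithm some model with $k$ equally likely types has $\mathrm{OPT}_T\ge T-\sqrt T$ and $r^{(T)}/n\le3$.*

Two examples illustrate the benchmark. The lower bounds are built from them.

**Example 1.** Take $K\ge T^3/2$ disjoint *payoff blocks* of $T$ items each. A user likes all items of one uniformly random block and dislikes those of the other blocks. All remaining items are rated by fair coins. An oracle that knows the user's type earns $T$. A policy finds the liked block with probability at most $T/K$, so $\mathrm{OPT}_T\le 2/T$. Thus no algorithm can compete with that oracle in general.

**Example 2.** Add $\lceil\log_2K\rceil$ items whose ratings spell out the index of the liked block. Now $\mathrm{OPT}_T\ge T-2\lceil\log_2K\rceil$. Neither assumption of [1] holds, and the added items are valuable only for what they reveal.

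## 4 Proof of Theorem 1

The proof has two parts. The first shows that exploration learns all marginals on $s$ items very accurately. It begins by locating the types. They are not identifiable, but a coarse model confines them to a few small balls.

**Lemma 1.** *Let $Q,Q'\in\mathcal M_k$ satisfy $D_s(Q,Q')\le1/k$. For every angle vector $\theta$ of $Q'$, some $c\in\mathcal C(Q)$ has $\|\theta-c\|_{[s]}^2\le96\log(2k)$.*

Once the types are confined in this way, the exploration sets control all of the roughly $m^s$ marginals.

**Lemma 2.** *Let $\mathcal C$ be the centers of a model in $\mathcal M_k$, and let $s\le m$ and $\rho\ge B$. The family $\mathcal F=\mathcal F(\mathcal C,s,\rho)$ has at most $E$ sets, each of size $O(s\Lambda^5)$. Suppose that for every angle vector $\theta$ of $Q,Q'\in\mathcal M_k$, some $c\in\mathcal C$ has $\|\theta-c\|^2_{[2s]}\le384\log(2k)$. Then*
$$D_s(Q,Q')\le e^{-\rho}+E\,\max_{A\in\mathcal F}\sum_{y_A}|Q(y_A)-Q'(y_A)|.$$

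The second part converts accuracy into horizon, and then passes from fixed sets to policies. These two lemmas hold for any models $Q,Q'$ with at most $k$ types each, whatever their probabilities.

**Lemma 3.** *For $1\le s\le T$,*
$$D_T(Q,Q')\le 8k^2\big(D_s(Q,Q')+2^{1-s}\big)^{cs/(\Lambda^2T)}.$$

**Lemma 4.** *We have $D_T^{\rm ad}(Q,Q')\le8k^2\big(2D_T(Q,Q')\big)^{c/\Lambda}$.*

The exponent in Lemma 3 is linear in $s/T$, which produces the term $T/\log n$. The additive $2^{1-s}$ produces the term $\sqrt T$. Appendices A.1 to A.4 prove the four lemmas, and we now combine them.

By Lemma 2, exploration lasts at most $t_*=O(s\Lambda^5)$ steps. We may assume $s\le t_*\le T$, because otherwise the constant in the theorem makes $T_{\rm learn}\ge2T$. Then $B\le\rho\le s$. There are at most $2\Lambda$ phases, so the cohorts contain at most $2\Lambda En_0\le E^{C}$ users. Since $\rho\Lambda^7\le(2C_2/C_3)\log n$, this is at most $n/m$.

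Fix $P^\circ\in\mathcal N$ within total variation $\eta$ of $P$. A user's ratings are ignored until that user joins a cohort. So each cohort supplies independent samples from the marginal of $P$ on its set. By Hoeffding's inequality and a union bound, with probability at least $1-1/m$ all frequencies in step 3 are within $\eta$ of their means. Assume this event. Then $P^\circ$ is never deleted, and any two surviving models are within $\ell_1$ distance $8\eta$ on every explored set.

We claim that after phase $s'$, any two survivors satisfy $D_{s'}\le2e^{-\rho}$. This is immediate for $s'<\rho$. For larger $s'$, the previous phase gives $D_{s'/2}\le1/k$. Lemma 1 and the inequality $\|v\|_{[2s']}^2\le4\|v\|_{[s'/2]}^2$ supply the hypothesis of Lemma 2. That lemma gives $D_{s'}\le e^{-\rho}+8\eta E=2e^{-\rho}$.

Lemma 3 now yields $D_T(\widehat Q,P^\circ)\le8k^2\exp(-cC_2\Lambda^2)$, and Lemma 4 yields $D^{\rm ad}_T(\widehat Q,P^\circ)\le1/m$. Hence $D^{\rm ad}_T(\widehat Q,P)\le2/m$. Every policy's values under $\widehat Q$ and $P$ differ by at most $2$, so the selected policy has value at least $\mathrm{OPT}_T(P)-4$.

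Finally, consider a user outside the cohorts. The selected policy is independent of this user's ratings. The user consumes at least $T-t_*$ of the $T$ items that the policy would request, which loses at most $2t_*$. The cohorts and the failure event each cost at most $2T/m\le2$ per user on average. Thus $r^{(T)}/n\ge \mathrm{OPT}_T(P)-2t_*-8$. ∎

## 5 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We add two surveys to Example 1, only one of which encodes the liked block. Until the algorithm learns which one, it wastes half of its recommendations.

Let $\ell=\lceil3\log_HT\rceil$, $K=H^\ell$ and $N=\lfloor c_0\sqrt T/(H\log T)\rfloor$, with $c_0$ a small constant. A type consists of $2\ell$ independent uniform elements $z_{\sigma,e}\in\mathbb Z_{HN}$, indexed by $\sigma\in\{0,1\}$ and $e\in[\ell]$. There are $(HN)^{2\ell}\le k$ types. For each angle $x=2\pi z_{\sigma,e}/(HN)$, create $T$ items liked with probability $(1+\cos x)/4$ and $T$ items liked with probability $(1+\sin x)/4$. The items with first index $\sigma$ form *survey $\sigma$*. In the model $P^\sigma$, the liked payoff block has index $(z_{\sigma,e}\bmod H)_{e\in[\ell]}$. At least $T$ items remain, and they are fair coins.

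By Hoeffding's inequality, $O(H^2N^2\log T)$ ratings identify one angle with probability $1-T^{-2}$. A policy that knows $\sigma$ can therefore find the liked block within $T/50$ steps, with high probability. So $\mathrm{OPT}_T(P^\sigma)\ge0.9T$.

*The two models look alike at first.* Put
$$t_0=\max\Big\{\Big\lfloor\frac{N-1}2\Big\rfloor,\ \Big\lfloor \frac{N^2}{16\log(nT)}\Big\rfloor\Big\}.$$
Take a $[-1,1]$-valued function of $t_0$ ratings from each of the two groups attached to an angle $x$. Its mean $F(x)$ is a trigonometric polynomial of degree at most $2t_0$. At the complex angle $x+iy$, each like-probability $p$ satisfies $|p|+|1-p|\le\cosh y$. Hence $|F(x+iy)|\le e^{t_0y^2}$, and shifting the contour gives $|\widehat F(j)|\le e^{-j^2/(4t_0)}$.

Given $z\bmod H$, the angle is uniform on $N$ equally spaced points. Averaging $F$ over them retains only the frequencies divisible by $N$. The average therefore equals $\widehat F(0)$ if $2t_0<N$, and otherwise differs from it by at most $4(nT)^{-4}$.

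Let $P^\varnothing$ be the law in which all angles are uniform on the circle and independent of each other and of the liked block. Items within a group are exchangeable, so we may sum the last bound over all $2\ell n$ angles. The first $t_0$ steps of the whole system, together with the liked blocks, have laws within total variation $T^{-2}$ under $P^\sigma$ and $P^\varnothing$.

Fix a user, and let $W^\sigma$ count the user's first $t_0$ items that lie outside survey $\sigma$. Since $W^0+W^1\ge t_0$, some $\sigma$ has $P^\sigma(W^\sigma\ge t_0/2)\ge3/8$. Work under this $P^\sigma$. The user receives an item of the liked block by time $t_0$ with probability at most $T/K+T^{-2}\le2T^{-2}$.

*Wasted steps cost reward.* Let $V$ be the user's expected reward, and let $\mathcal E$ be the event that the user ever receives an item of the liked block. All other items have nonpositive mean given the type, so $V\le T\,\mathbb P(\mathcal E)$. If $\mathbb P(\mathcal E)\le7/8$, the user loses at least $T/40$.

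Otherwise, consider the following policy, which knows $\sigma$ and simulates the algorithm. It generates internally the other users, the fair coins and the ratings of survey $1-\sigma$. During the first $t_0$ simulated steps, it answers $-1$ for payoff items without recommending them. It carries out all other recommendations. It spends the saved steps at the end, on the liked block if that was found and on fair coins if not.

The simulation can be coupled to the algorithm except with probability $2T^{-2}$. It omits only items of nonpositive mean and saves at least $W^\sigma$ steps. Hence
$$\mathrm{OPT}_T(P^\sigma)\ge V+\mathbb E[W^\sigma\mathbf 1_{\mathcal E}]-O(1/T)\ge V+t_0/8-O(1/T).$$
So each user loses $\Omega(t_0)$ under one of the two models, and a nonnegative amount under the other. Averaging over users and over $\sigma$ proves the theorem. ∎

**Proof of Theorem 3.** Let $\ell=\log_2k$ and $\kappa=\lfloor3\log_2T\rfloor\le\ell/2$. By the Gilbert–Varshamov bound, there is a surjective linear map $\phi:\mathbb F_2^\ell\to\mathbb F_2^\kappa$ whose row space has minimum weight greater than $\ell/10$. For uniform $z$, the value $\phi(z)$ is independent of any set of at most $\ell/10$ coordinates of $z$.

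Start from Example 1 with $K=2^\kappa$, and choose a uniformly random list $R$ of $\ell$ distinct items outside the payoff blocks. In the model $P_R$, type $z$ rates the items of $R$ according to its bits and likes block $\phi(z)$. Clearly $\mathrm{OPT}_T(P_R)\ge T-\ell$.

A system transcript in which no user consumes more than $\ell/10$ items of $R$ has the same probability under $P_R$ as under Example 1. Under Example 1 the transcript is independent of $R$, so the remaining transcripts have probability at most
$$n\,2^\ell(2T/m)^{\ell/10}\le n\,m^{-\ell/15}\le1/T .$$
Averaged over $R$, the reward per user is thus at most $2/T+2\le3$. ∎

## 6 Discussion and Related Work

No condition on the preference vectors is needed for collaborative filtering to approach the best possible reward. What conditions such as those of [1] provide is a polynomial population and a nearly logarithmic cold start, and Theorems 2 and 3 show that both are lost in general. Our guarantee is statistical. Algorithm 1 is not computationally efficient, it needs an upper bound on $k$, and its powers of $\Lambda$ are not optimized.

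Later work on this model compares with an oracle that knows each user's type, which Example 1 shows to be out of reach in general. Bresler and Karzand [2, 3] obtain nearly tight regret for noiseless random preference matrices. Ariu et al. [4] give bounds that depend on gaps between preference probabilities. Pal et al. [5] assume incoherence and constantly many types, and allow logarithmically many repetitions.

The closest work on our benchmark is by Kwon, Efroni, Caramanis and Mannor. For episodic latent bandits, where items may be repeated, they learn a near-optimal policy from $\mathrm{poly}(m)+\mathrm{poly}(k,T)^{\min(k,T)}$ episodes [6]. For reward-mixing decision processes they prove an upper bound with exponent $\min(2k-1,T)$ and a superpolynomial lower bound [7], building on Chen and Moitra [8]. Those results allow arbitrary type probabilities, whereas Lemma 1 needs a lower bound on them. In an episodic problem, however, early users finish before later ones begin, so the question of cold-start time does not arise.

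Several ingredients have precedents. The minimax and median argument in Lemma 1 comes from sample compression [9, 10]. Conditioning until a potential stops decreasing, as in Lemma 2, is in the spirit of correlation rounding [11]. Analytic continuation is an established tool in population recovery [12, 13], and extrapolation by a logarithmic factor also occurs in predicting unseen species [14]. Step 3 of the algorithm is the Scheffé method [15]. Hidden parities and mixtures with matching moments are standard sources of lower bounds [8, 16].

## A Appendix

### A.1 Proof of Lemma 1

Let $p$ be the type with angle vector $\theta$, and fix $|S|\le s$. Since $p(y_S)/k\le Q'(y_S)$, we have
$$\sum_{y_S}\min\{p(y_S)/k,\ Q(y_S)\}\ge\frac1{2k}.$$
Let $Q$ have angle vectors $\theta_j$ with probabilities $w_j$. By (1), the left side is at most $\sum_j\sqrt{w_j/k}\,e^{-\|\theta-\theta_j\|_S^2/2}$. As $\sum_j\sqrt{w_j/k}\le1$,
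$$\min_j\|\theta-\theta_j\|_S^2\le2\log(2k).\tag{2}$$

Put $g_{ji}=(\theta_i-\theta_{ji})^2<3$. We claim that for every $x\in[0,1]^m$ with $\sum_i x_i\le s$, some $j$ has $\sum_ix_ig_{ji}\le24\log(2k)$. Suppose not, and put each $i$ into $S$ independently with probability $x_i/2$. Using $1-e^{-g/3}\ge g/6$ for $g\le 3$, we get $\mathbb E\,e^{-\|\theta-\theta_j\|_S^2/3}\le(2k)^{-2}$ for every $j$. So (2) holds with probability at most $k(2k)^{2/3-2}<1/2$. But $|S|\le s$ with probability at least $1/2$, a contradiction.

By the minimax theorem, there is a distribution on $j$ with $\sum_{i\in S}\mathbb E_jg_{ji}\le24\log(2k)$ for all $|S|\le s$. Draw $2\lceil4\Lambda\rceil+1$ independent samples from it. For a fixed $i$, each sample has $g_{ji}\le4\mathbb E_jg_{ji}$ with probability at least $3/4$. A majority of them do, except with probability $e^{-\Lambda}<1/m$. So for some draw, the coordinatewise median $c$ has $(\theta_i-c_i)^2\le4\mathbb E_jg_{ji}$ for all $i$. ∎

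### A.2 Proof of Lemma 2

The case $s<\rho$ is immediate, so assume $B\le\rho\le s$. Then $Bb\le2s$. There are $\exp(O(\Lambda^4))$ possible moves, and each adds $O(\Lambda^2s/\rho)$ items. This gives both size bounds.

List the types of $Q$ and $Q'$ as $p_1,\dots,p_J$, with $J\le2k$. Let $\theta_j$ be their angle vectors and $c_j$ the corresponding centers, so that $\|\theta_j-c_j\|^2_{[2s]}\le 384\Lambda$. For $a\in\mathbb R^J$ define
$$N_S(a)=\sum_{y_S}\Big|\sum_ja_jp_j(y_S)\Big|,\qquad \Phi(a)=\Big(\sum_j|a_j|^\gamma\Big)^{1/\gamma},\qquad\gamma=\beta/d.$$
Products of vectors indexed by $j$ are coordinatewise, and $p(y_A)$ now denotes the vector $(p_j(y_A))_j$. The quantity $N_S(a)$ increases with $S$ and is at most $\|a\|_1\le\Phi(a)$. Also
$$N_S(a)\le N_{S\cup A}(a)=\sum_{y_A}N_{S\setminus A}\big(a\,p(y_A)\big).\tag{3}$$

For $a\ne0$, let $\nu$ be the distribution on $[J]$ proportional to $|a_j|^\gamma$. The power mean inequality gives $\Phi(a\,p(y_A))\le\Phi(a)\big(\mathbb E_\nu\sqrt{p_j(y_A)}\big)^2$. So by (1),
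$$\sum_{y_A}\Phi\big(a\,p(y_A)\big)\le\Phi(a)\,\mathbb E_{j,l\sim\nu}\,e^{-\|\theta_j-\theta_l\|_A^2/2}\le\Phi(a).\tag{4}$$

The proof rests on a dichotomy. If the types disagree on many items, observing those items lowers the potential $\Phi$. If they do not, then $b$ items of $S$ can be removed by a low-degree expansion whose remainder has small potential. Two auxiliary lemmas, proved below, handle the second case.

For $q_i\in(0,1)$ put
$$\chi_i(y)=\frac{\mathbf 1\{y=+1\}-q_i}{\sqrt{q_i(1-q_i)}},\qquad x_{ji}=\frac{p_{ji}-q_i}{\sqrt{q_i(1-q_i)}},\qquad x_U=\Big(\prod_{i\in U}x_{ji}\Big)_j .$$
Thus $x_{ji}$ is the mean of $\chi_i$ under type $j$.

**Lemma 5.** *Let $S'\subseteq S$ with $|S'|\le b$. For any $(q_i)_{i\in S'}$, with $U$ ranging over subsets of $S'$,*
$$N_S(a)\le3^d\sum_{|U|<d}N_{S\setminus S'}(ax_U)+3^dJb\Big(\sum_{|U|=d}N_{S\setminus U}(ax_U)^2\Big)^{1/2}.$$

**Lemma 6.** *Let $\kappa_i=\mathbb P_{j,l\sim\nu}(|c_{ji}-c_{li}|>b^{-1/2})$ and $X=3\sqrt b$. If $\kappa_i\le4\beta$, then $q_i$ can be chosen so that $|\chi_i|\le X$ and $\sigma_i=(\mathbb E_\nu|x_{ji}|^\beta)^{1/\beta}$ satisfies*
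$$\sigma_i^2\le C\big(1/b+\mathbb E_\nu(\theta_{ji}-c_{ji})^2\big),$$
*where $C$ does not depend on $C_0$.*

Let $M_\ell(a,Z)$ be the sum of $N_{Z'\setminus Z}(a)$ over all sequences of $\ell$ moves starting from $Z$, where $Z'$ is the set reached. Suppose one move takes $Z$ to the disjoint union $Z\cup U\cup A$, and $|\chi_i|\le X$ on $U$. Multiplying $a$ by $x_U$ amounts to observing $y_U$ and integrating against $\prod_{i\in U}\chi_i$. Therefore
$$\sum_{y_A}M_{\ell-1}\big(ax_U\,p(y_A),\,Z\cup U\cup A\big)\le X^dM_\ell(a,Z).\tag{5}$$

Put $\Gamma=4Jb\,(3X(b+1))^d=\exp(O(\Lambda^2))$ and $\lambda=1-\beta/4$. We claim that for all $a$, all integers $\ell,g\ge0$, and all disjoint $S,Z$ with $|S|\le gb$,
$$N_S(a)\le\Gamma^\ell M_\ell(a,Z)+\Gamma^g\lambda^\ell\Phi(a).\tag{6}$$
This holds for $\ell=0$ because $N_S\le\Phi$, and for $g=0$ because $N_\emptyset\le M_\ell$. We induct on $\ell$, and assume $g\ge1$ and $a\neq0$.

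Draw $B$ independent pairs $j,l\sim\nu$, and let $e$ list their centers. By Chernoff bounds and a union bound over the items, some outcome satisfies
$$\{i:\kappa_i\ge4\beta\}\subseteq A(e)\subseteq\{i:\kappa_i>\beta\}.$$
Fix such an $e$, and let $A$ be the set that the move $(\emptyset,e)$ adds to $Z$.

*Case 1: $|A|=Bb$.* With probability at least $\beta/2$ over $j,l\sim\nu$, the two centers differ by more than $b^{-1/2}$ on at least a $\beta/2$ fraction of $A$. For such a pair,
$$\|\theta_j-\theta_l\|_A\ge\sqrt{\beta B/2}-2\sqrt{384\Lambda}\ge2.$$
So (4) gives $\sum_{y_A}\Phi(a\,p(y_A))\le\lambda\Phi(a)$. Apply the induction hypothesis to each term of (3), with $Z\cup A$ in place of $Z$. Together with (5), this gives (6).

*Case 2: $|A|<Bb$.* Then $A=A(e)\setminus Z$. Choose $\min(b,|S|)$ items of $S$, and let $S'$ consist of those not in $A$. Every $i\in S'$ has $\kappa_i<4\beta$, so we take $q_i$ from Lemma 6. It gives $\sum_{i\in S'}\sigma_i^2\le C(1+384\Lambda)$. For $|U|=d$, Hölder's inequality and $\gamma d=\beta$ give $\Phi(ax_U)\le\Phi(a)\prod_{i\in U}\sigma_i$. Since $d\ge C_0\Lambda$ and $Jb\le e^\Lambda$,
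$$3^dJb\Big(\sum_{|U|=d}\Phi(ax_U)^2\Big)^{1/2}\le3^dJb\Big(\frac{(\sum_{i\in S'}\sigma_i^2)^d}{d!}\Big)^{1/2}\Phi(a)\le\frac{\Phi(a)}4.\tag{7}$$

We bound the two parts of Lemma 5 in turn. In the second part, apply the induction hypothesis with the sets $S\setminus U$ and $Z\cup U$. One move leads from $Z$ to $Z\cup U$, using a list that pairs each center with itself. By (5), (7) and Minkowski's inequality, this part is at most
$$\tfrac14\Gamma^\ell M_\ell(a,Z)+\tfrac14\Gamma^g\lambda^{\ell-1}\Phi(a).\tag{8}$$

In the first part, apply (3) with the set $A$. The remaining set $S\setminus(S'\cup A)$ has at most $(g-1)b$ items, so the induction hypothesis applies with $g-1$ and $Z\cup U\cup A$. By (4), (5) and $|x_{ji}|\le X$,
$$N_{S\setminus S'}(ax_U)\le X^d\big(\Gamma^{\ell-1}M_\ell(a,Z)+\Gamma^{g-1}\lambda^{\ell-1}\Phi(a)\big).$$
There are at most $(b+1)^d$ sets $U$, so the first part is also at most (8). As $\lambda\ge1/2$, this proves (6).

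Finally, let $a$ be the signed weights of $Q-Q'$, so that $\Phi(a)\le J^{1/\gamma}=\exp(O(\Lambda^3))$. Take $Z=\emptyset$, $g=\rho$ and $\ell=\lceil C_1\rho\Lambda^3\rceil$. The last term of (6) is then at most $e^{-\rho}$. The product of $\Gamma^\ell$ and the number of move sequences is at most $E$. This proves Lemma 2. ∎

#### A.2.1 Proof of Lemma 5

Number the items of $S'$ as $1,\dots,b'$, and set $\min\emptyset=b'+1$. Let $y$ be ratings on $S'$ drawn independently with like-probabilities $q_i$, and let $y'$ range over the ratings on $S\setminus S'$. Define
$$f_U(y,y')=\sum_ja_j(x_U)_j\,p_j(y')\prod_{i<\min U}\big(1+x_{ji}\chi_i(y_i)\big),\qquad \|f\|=\sum_{y'}\mathbb E_y|f|.$$
The factor $1+x_{ji}\chi_i$ is the likelihood ratio of $p_{ji}$ to $q_i$. So $\|f_\emptyset\|=N_S(a)$ and $\|f_U\|\le N_{S\setminus U}(ax_U)$. Telescoping the product gives
$$f_U=f_U^0+\sum_{i<\min U}\chi_i\,f_{U\cup\{i\}},$$
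where $f_U^0$ does not depend on $y$ and $\|f^0_U\|=N_{S\setminus S'}(ax_U)$.

Let $F_t=(f_U)_{|U|=t}$ and $F_t^0=(f^0_U)_{|U|=t}$, with the Euclidean norm. For fixed $y'$, the vector $F_t-F_t^0$ is the final value of a martingale whose conditional variances sum to $|F_{t+1}|^2$. Stop it just before this sum exceeds $v^2$. Chebyshev's inequality gives
$$\mathbb P(|F_t-F_t^0|>v)\le\mathbb P(|F_{t+1}|>v)+v^{-2}\,\mathbb E\min(|F_{t+1}|^2,v^2).$$
Integrating over $v$ gives $\mathbb E|F_t-F_t^0|\le3\,\mathbb E|F_{t+1}|$, which is Lenglart's inequality. Iterating,
$$N_S(a)\le3^d\sum_{|U|<d}\|f_U^0\|+3^d\,\big\||F_d|\big\|.$$

The functions $f_U$ with $U\ne\emptyset$ span a space of dimension at most $Jb$. By Auerbach's lemma, it has a basis of unit vectors in which every coordinate of any $f$ is at most $\|f\|$ in absolute value. Expanding in this basis gives $\big\||F_d|\big\|\le Jb\,(\sum_{|U|=d}\|f_U\|^2)^{1/2}$. ∎

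#### A.2.2 Proof of Lemma 6

By averaging, there is an $l$ such that $|c_{ji}-c_{li}|\le b^{-1/2}$ for all $j$ outside a set of $\nu$-measure at most $4\beta$. Call these $j$ *near*. Put $v=1/b+\mathbb E_\nu(\theta_{ji}-c_{ji})^2<3.5$ and $u=\min(\sqrt v,\pi/4)$. Let $\psi$ be the point of $[u,\pi/2-u]$ closest to $c_{li}$, and set $q_i=\sin^2\psi$. Then $\sin2\psi\ge u$, so $|\chi_i|\le2/u\le X$.

With $\delta_j=\theta_{ji}-\psi$, we have
$$|x_{ji}|=\frac{2\,|\sin\delta_j\,\sin(2\psi+\delta_j)|}{\sin2\psi}\le2|\delta_j|+\frac{2\delta_j^2}{u}.$$
For near $j$, $|\delta_j|\le|\theta_{ji}-c_{ji}|+2\sqrt v$. So $\mathbb E_\nu[\delta_j^2\mathbf 1_{\rm near}]\le9v$, and hence $\mathbb E_\nu[|x_{ji}|\mathbf 1_{\rm near}]\le50\sqrt v$. Jensen's inequality, $v\ge1/b$ and $b^\beta\le e$ now give
$$\mathbb E_\nu|x_{ji}|^\beta\le(50\sqrt v)^\beta+4\beta X^\beta\le(50\sqrt v)^\beta(1+4e\beta).$$
Thus $\sigma_i\le50e^{4e}\sqrt v$. ∎

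### A.3 Proof of Lemma 3

In this section and the next, write $\Delta=Q-Q'=\sum_{j\le J}a_jp_j$, with $J\le2k$, $|a_j|\le1$ and $\|a\|_1\le2$. By continuity we may assume that all like-probabilities lie in $(0,1)$. We use two standard facts from potential theory [17].

- If $F$ is a random analytic function, locally uniformly bounded, and $\gamma>0$, then $\log\mathbb E|F|^\gamma$ is subharmonic.
- (Two-constants theorem.) Suppose $\log\Psi$ is subharmonic on a domain $\Omega$, with $\Psi\le J$ throughout and $\Psi\le J\delta$ on a closed subset $I$, where $\delta\le1$. Then $\Psi(z)\le J\delta^{\omega}$, where $\omega$ is the harmonic measure of $I$ seen from $z$ in $\Omega\setminus I$.

For any fixed set or policy, assign each outcome $h$ to the type maximizing $p_j(h)$. For that type, $|\Delta(h)|\le2p_j(h)$. Hence for $0<\gamma\le1$,
$$\sum_h|\Delta(h)|\le2\sum_{j}\mathbb E_{h\sim p_j}\big|\Delta(h)/p_j(h)\big|^\gamma.\tag{9}$$
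We will continue these fractional moments analytically. The next two lemmas, proved below, keep them bounded.

**Lemma 7.** *There is a constant $z_0\in(0,1/3)$ with the following property. Let $u,u'>-1$ be i.i.d., finitely valued and of mean zero. For $t\in[0,1]$ and complex $|z|,|z'|\le z_0$,*
$$\mathbb E\,|1+(t+z)u+(1-t+z')u'|^{1/2}\le1.$$

**Lemma 8.** *Let $u$ be as in Lemma 7, and let $\xi$ be independent and uniform on $(0,1)$. Put $R=1+1/z_0$ and $\gamma=c/\Lambda$, with $c$ small enough. If $|w|\ge R$ or $|\arg w|\le\pi/2-1/\Lambda$, then*
$$\mathbb E\,\Big|1+\frac{w}{w+\xi}\,u\Big|^\gamma\le1.$$

Fix $|S|\le T$ and a reference type $p$. Draw $y_S\sim p$ and independent uniform variables $\xi_i\in(0,1)$. Put
$$u_{ji}=\frac{p_j(y_i)}{p(y_i)}-1,\qquad F(w)=\sum_ja_j\prod_{i\in S}\Big(1+\frac w{w+\xi_i}u_{ji}\Big),\qquad\Psi(w)=\mathbb E|F(w)|^\gamma .$$
Then $F(\infty)=\Delta(y_S)/p(y_S)$. By subadditivity of $|\cdot|^\gamma$ and independence, $\Psi\le J$ on the region described in Lemma 8.

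For real $w>0$, $F(w)$ is the average of $\Delta(y_V)/p(y_V)$ over a random set $V\subseteq S$ that contains each $i$ with probability $w/(w+\xi_i)$. After averaging over the $\xi_i$, the items enter $V$ independently with probability $w\log(1+1/w)$. Let $\tau=s/(C\Lambda T)$. For $w\le\tau$ we have $\mathbb E|V|\le s/6$, so $\mathbb P(|V|>s)\le2^{-s}$. Therefore
$$\mathbb E|F(w)|\le\delta:=D_s(Q,Q')+2^{1-s}\qquad(0<w\le\tau).$$
We may assume $\delta\le1$. By Jensen's inequality, $\Psi\le\delta^\gamma$ on $(0,\tau]$.

Put $\alpha=(1-2/(\pi\Lambda))^{-1}\le1+1/\Lambda$. The map $w\mapsto(w/\tau)^\alpha$ sends the sector of Lemma 8 to the right half-plane, and sends $(0,\tau]$ to $(0,1]$. The harmonic measure of this slit, seen from a real $w>\tau$, is $\frac2\pi\arcsin((\tau/w)^\alpha)$. Since $\log(1/\tau)=O(\Lambda)$, it is at least $c\tau$ for $w\in[2R,3R]$. So $\Psi\le J\delta^{c\gamma\tau}$ on that interval.

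Apply the two-constants theorem again, in the disc $|1/w|<1/R$. The geometry is now fixed, so $\Psi(\infty)\le J\delta^{c'\gamma\tau}$ for an absolute $c'>0$. Substituting in (9) proves Lemma 3. ∎

#### A.3.1 Proof of Lemma 7

Let $f(\zeta)=|1+\zeta|^{1/2}-1-\frac12\operatorname{Re}\zeta$, and let $\omega(x)=x^2/(1+|x|)$, a convex function. We have $|f(\zeta)|\le C\omega(|\zeta|)$ for all complex $\zeta$. For real $v\ge-1$, we have $f(v)=-\frac12(\sqrt{1+v}-1)^2\le-c\,\omega(v)$. We claim that for such $v$ and all complex $\zeta$,
$$f(v+\zeta)\le-\tfrac c2\,\omega(v)+C'\omega(|\zeta|).\tag{10}$$

Suppose first that $|\zeta|\le\epsilon|v|$, for a small constant $\epsilon$. If $|v|\le1/2$, the gradient of $f$ near $v$ is $O(|v|)$, so $|f(v+\zeta)-f(v)|=O(\epsilon v^2)$. If $|v|>1/2$, this difference is at most $|\zeta|^{1/2}+|\zeta|/2=O(\sqrt\epsilon\,|v|)$. In both cases it is at most $\frac c2\omega(v)$. If instead $|\zeta|>\epsilon|v|$, then $f(v+\zeta)$ and $\omega(v)$ are both $O(\omega(|\zeta|))$. This proves (10).

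Take $v=tu+(1-t)u'$ and $\zeta=zu+z'u'$. Convexity gives $\mathbb E\omega(v)\ge\mathbb E\omega(u/2)\ge\mathbb E\omega(u)/4$ and $\mathbb E\omega(|\zeta|)\le2z_0\mathbb E\omega(u)$. So $\mathbb Ef(v+\zeta)\le0$ for small $z_0$. Since $v+\zeta$ has mean zero, the lemma follows. ∎

#### A.3.2 Proof of Lemma 8

If $|w|\ge R$, then $|w/(w+\xi)-1|\le z_0$. The claim follows from Lemma 7 with $t=1$ and $z'=0$, and Jensen's inequality.

Now let $w$ lie in the sector, with $|w|\le R$. Fix a value $u>-1$ and put
$$L_w(\xi)=\log\Big|1+\frac{wu}{w+\xi}\Big|=\operatorname{Re}\int_1^{1+u}\frac{w\,dv}{wv+\xi},\qquad I(w)=\int_0^1\Big(u\operatorname{Re}\frac w{w+\xi}-L_w\Big)d\xi .$$
Because the random variable $u$ has mean zero, it suffices to prove that for each value,
$$\int_0^1\big(e^{\gamma L_w}-1-\gamma L_w\big)\,d\xi\le\gamma I(w).\tag{11}$$

The function $v\mapsto\int_0^1\log(wv+\xi)\,d\xi$ has second derivative $-w/(v(1+wv))$. Taylor's formula gives
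$$I(w)=\int_1^{1+u}\frac{1+u-v}{v}\operatorname{Re}\frac w{1+wv}\,dv.$$
In the sector,
$$\operatorname{Re}\frac w{1+wv}=\frac{\operatorname{Re}w+|w|^2v}{|1+wv|^2}\ge\frac1{2\Lambda}\cdot\frac{|w|}{1+|w|v}.$$
Hence $I(w)\ge I(|w|)/(2\Lambda)$.

Next, $L_w$ has the sign of $u$. Also $|L_w|\le\sqrt2\,|L_{|w|}|$, since $|wv+\xi|\ge(|w|v+\xi)/\sqrt2$. If $u\ge0$, comparing power series bounds the left side of (11) by
$$4\gamma^2\int_0^1\big(e^{L_{|w|}}-1-L_{|w|}\big)\,d\xi=4\gamma^2I(|w|).$$
If $u<0$, convexity gives $|L_{|w|}|\le|u|\log(1+|w|/\xi)$. The left side of (11) is then at most $\gamma^2\int_0^1 L_{|w|}^2\,d\xi\le C\gamma^2u^2|w|$. In this case the formula for $I$ gives $I(|w|)\ge u^2|w|/(2+2R)$.

In both cases the left side of (11) is $O(\gamma^2I(|w|))$. So (11) holds for $\gamma=c/\Lambda$ with $c$ small. ∎

### A.4 Proof of Lemma 4

Fix a deterministic policy and a reference type $p$. Run the policy under $p$, obtaining a transcript $h$ with ratings $y_1,\dots,y_T$. For each recommended item, draw a second independent rating $y_t'$ under $p$. These second ratings occur only in the analysis. Define
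$$F(z)=\sum_ja_j\prod_{t=1}^T\Big(z\,\frac{p_j(y_t)}{p(y_t)}+(1-z)\frac{p_j(y'_t)}{p(y'_t)}\Big),\qquad\Psi(z)=\mathbb E|F(z)|^{1/2}.$$
Then $F(1)=\Delta(h)/p(h)$. Applying Lemma 7 at each step, conditionally on the past, shows that $\Psi\le J$ on the $z_0$-neighborhood $\Omega$ of $[0,1]$.

Expanding the product gives
$$F(z)=\sum_{V\subseteq[T]}z^{|V|}(1-z)^{T-|V|}\,\frac{\Delta(y_V,y'_{V^c})}{p(y_V)\,p(y'_{V^c})}.$$
Given $h$, the items are fixed, so the mean absolute value of the last fraction is at most $D_T(Q,Q')/p(y_V)$. Successive conditioning gives $\mathbb E[1/p(y_V)]=2^{|V|}$. Therefore, for $|z|\le z_0/(2T)$,
$$\mathbb E|F(z)|\le(2|z|+|1-z|)^T\,D_T(Q,Q')\le 2D_T(Q,Q').$$

Put $\delta=2D_T(Q,Q')$, which we may assume is at most $1$. Then $\Psi\le\delta^{1/2}$ on this small disc. Within the disc $|z|<z_0$, its harmonic measure seen from any $|z|\le z_0/2$ is at least $\log2/\log(2T)$. So $\Psi\le J\delta^{c/\Lambda}$ for $|z|\le z_0/2$. One more application of the two-constants theorem, in the fixed domain $\Omega$, gives $\Psi(1)\le J\delta^{c'/\Lambda}$. Inequality (9) with $\gamma=1/2$ completes the proof. ∎
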